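# Lower Bounds and Exact Rates for Polynomial Cointegration when the Error Transformation has a Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a polynomial cointegrating relationship can be estimated when the error is a polynomial $P$ of a stationary process, jointly Gaussian with the regressor. We assume that the Gaussian pair is nondegenerate, with covariances tending to zero, and that $P$ has a real critical point, as it must if the Hermite rank of the error exceeds one. We prove a minimax lower bound in terms of the largest order $m\ge2$ of a critical point and of the error made in interpolating the latent process. Under a mild condition on this error the bound is $n^{-m}$, whatever the memory parameters, and it is attained without knowledge of $P$ or of the covariances. If moreover $P$ and the covariances are known, and critical points sharing a value are of the same type, the minimax risk has the same limit as for independent data. For known monotone $P$ and known covariances obeying a doubling condition, the bound is sharp even when the interpolation condition fails.

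## 1 Introduction

Cointegration among stationary long memory series is usually analysed through second moments near frequency zero. Robinson (1994) showed that narrow-band regression is consistent in spite of correlation between regressor and error; see Marinucci (2000) for a lag window version and Christensen and Nielsen (2006) for distribution theory. Avarucci and Marinucci (2007), henceforth AM, carried this approach to polynomial relationships. Related ideas have recently been applied to random fields by Caponera, Marinucci and Vidotto (2025).

The model of AM is

$$
y_t=\beta'H(x_t)+e_t,\qquad e_t=P(\varepsilon_t),\qquad t=1,\dots,n. \tag{1}
$$

Here $H=(H_1,\dots,H_K)'$ collects the first $K$ Hermite polynomials, $P$ is a polynomial, and $(x_t,\varepsilon_t)$ is stationary and Gaussian, with possibly correlated components. Let $d_k$ and $d_e$ be the memory parameters of $H_k(x_t)$ and $e_t$. AM estimate $\beta_k$ with error $O_p(M^{d_e-d_k})$, for a bandwidth $M=o(n^{1/3})$, so that the guaranteed rate is always slower than $n^{-1/6}$. They require $d_K>d_e$, and describe this as necessary for identification.

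We ask how far these results can be improved within (1). Our starting point is that an error of Hermite rank two or more forces $P$ to have a real critical point. The density of $e_t$ then has a pole, and a few observations lie extremely close to a translate of the regression curve. Let $m\ge2$ be the largest order of a critical point. Let $1/\omega_n$ be the standard error in interpolating $\varepsilon_0$ from all other values of both processes within $n$ lags, and put

$$
\delta_n=n^{-m}\Big(1\wedge\frac{n}{\ell_n\omega_n}\Big),\qquad \ell_n=\begin{cases}1+\log n,&m=2,\\ 1,&m\ge3.\end{cases} \tag{2}
$$

For nondegenerate processes whose covariances tend to zero, we prove the following.

1. No estimator converges faster than $\delta_n$, even if $P$ and the covariances are known (Theorem 1).
2. An estimator which uses neither converges at the rate $n^{-m}$, with a limit law free of the memory parameters (Theorem 2). Thus $n^{-m}$ is the exact rate if $\ell_n\omega_n=O(n)$, and $d_K>d_e$ is not needed for identification.
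3. If $P$ is monotone and $\omega_{2n}=O(\omega_n)$, the rate $\delta_n$ is attained when $P$ and the covariances are known (Theorem 3). It can be faster than the rate for independent data.
4. If $\ell_n\omega_n=o(n)$, and critical points sharing a value are of the same type, the minimax risk for known $P$ and covariances has the same limit as for independent data (Theorem 4).

For independent data, fast rates at a pole are classical. Ibragimov and Has'minskii (1981, Chapter VI) obtained the rate, a Poisson-type limit likelihood ratio and the behaviour of Bayes estimators for a location parameter. Regression with independent nonregular errors is treated by Smith (1994), Lai and Lee (2008), and Baraud, Birgé and Sart (2017). The use of distributional shape in place of instruments appears in Park and Gupta (2012) and Breitung, Mayer and Wied (2024). The lower bounds in the nonregular literature just cited rest on a product likelihood. In (1) the errors may have arbitrarily long memory and be correlated with the regressor at all leads and lags, and items 1, 3 and 4 describe what this dependence does to the bound. We know of no earlier lower bound for (1).

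Section 2 collects some facts on polynomials, interpolation and location models. Section 3 contains the results, and Section 4 some comments. The lemmas are proved in the Appendix. Throughout, $C$ is a positive constant which may change from line to line and does not depend on $n$ or $\beta$, and $\chi(x)=(1+|x|)^K$.

## 2 Nonlinear transformations near a critical point

Let $P$ be a nonconstant real polynomial. The *order* $m(u)$ of a real number $u$ is its multiplicity as a root of $P-P(u)$, and we write $a_u=P^{(m(u))}(u)/m(u)!$. If $m(u)\ge2$, then $u$ is a *critical point* and $P(u)$ a *critical value*. When $P(\varepsilon_0)$ has Hermite rank at least two,

$$\mathbb EP'(\varepsilon_0)=\mathbb E[\varepsilon_0P(\varepsilon_0)]=0,$$

so a critical point exists. One may also exist for rank one, as $P(u)=u^3$ shows. Assume that there is one, and set

$$
m=\max_u m(u),\qquad \mathcal U=\{u:m(u)=m\},\qquad \mathcal C=P(\mathcal U).
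$$

For instance, $m=2$ for every $P=H_k$ with $k\ge2$.

Let $\mathcal Z$ be the finite set of real $u$ such that $P(u)$ is a critical value, and let $r(u)=1\wedge\operatorname{dist}(u,\mathcal Z)$. Factorization gives, for every critical value $c$,

$$
|P'(u)|\ge\frac{r(u)^{m-1}}{C},\qquad \Big|\frac{P''(u)}{P'(u)}\Big|\le\frac C{r(u)},\qquad |P(u)-c|\ge\frac{r(u)^m}{C}. \tag{3}
$$

If $P$ is monotone, integration of the first inequality yields, for all $u$ and $w$,

$$
|P(u+w)-P(u)|\ge C^{-1}|w|\,\{r(u)\vee(1\wedge|w|)\}^{m-1}. \tag{4}
$$

Let $p(x,u)$ be the density of $(x_0,\varepsilon_0)$ and $\rho$ their correlation. We denote by $\Pi_u$, $u\in\mathcal Z$, independent Poisson processes on $\mathbb R^2$ with intensities $p(x,u)\,dx\,ds$. For $c\in\mathcal C$ we define the *cloud*

$$
N_c=\{(x,a_us^m):(x,s)\in\Pi_u,\ u\in\mathcal U,\ P(u)=c\}.
$$

The law of the clouds depends only on $P$ and $\rho$.

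Serial dependence will enter through the nondecreasing sequence $\omega_N\ge1$ given by

$$
\omega_N^{-2}=\operatorname{Var}\big(\varepsilon_0\mid \varepsilon_t,\ 0<|t|\le N;\ x_t,\ |t|\le N\big).
$$

If there is a spectral density matrix, put $f_{\varepsilon\cdot x}=f_{\varepsilon\varepsilon}-|f_{x\varepsilon}|^2/f_{xx}$. For any $E\subset[-\pi,\pi]$ of measure at most $\pi/(2N+1)$,

$$
\omega_N^2\le\pi^{-2}\int_{[-\pi,\pi]\setminus E}f_{\varepsilon\cdot x}(\lambda)^{-1}d\lambda . \tag{5}
$$

Indeed, $\omega_N^{-2}\ge\int|A|^2f_{\varepsilon\cdot x}$ for a trigonometric polynomial $A$ of degree at most $N$ with constant term one. We have $\int|A|\ge2\pi$ and $\sup|A|\le(2N+1)\int|A|/2\pi$. Hence $\int_{E^c}|A|\ge\pi$, and (5) follows from the Cauchy–Schwarz inequality.

We shall use two classical results. The first concerns the space $\mathcal P$ of polynomials of degree at most $K$, constants included, with norm $\|h\|=\sup_{|x|\le1}|h(x)|$ (Cheney, 1966).

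*Chebyshev fits.* Given finitely many points $(x_i,z_i)$, at least $K+2$ in number and with distinct abscissae, the best uniform fit from $\mathcal P$ is unique. It is also the best fit, with the same error, to some subset of $K+2$ points. For such a subset the error is $|\sum\lambda_iz_i|/\sum|\lambda_i|$, where $\lambda_i=\prod_{j\ne i}(x_i-x_j)^{-1}$.

For the second, let $Q_b$ be the law of $(x_t,y_t)_{t\le n}$ when the coefficient vector is $b$. Let $Z_n(v)$ be the ratio of the densities of $Q_{\beta+n^{-m}v}$ and $Q_\beta$, and put $\pi_n=Z_n/\int Z_n$. An estimator is *equivariant* if adding $b'H(x_t)$ to every $y_t$ increases it by $b$.

*Pitman's formulae.* Let $\mathcal L\ge0$ be a bounded Borel function. For equivariant $T$,

$$
\mathbb E\mathcal L(n^m(T-\beta))=\mathbb E\int\mathcal L(n^m(T-\beta)-v)\pi_n(v)\,dv. \tag{6}
$$

If $P$ and the covariances are known, then, over all estimators,

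$$
\inf_T\sup_\beta\mathbb E\mathcal L(n^m(T-\beta))=\mathbb E\Phi(\pi_n),\qquad \Phi(\pi):=\inf_z\int\mathcal L(z-v)\pi(v)\,dv. \tag{7}
$$

Given the regressors, (1) is a location model, so (6) is a change of variables. It gives one inequality in (7), and uniform priors on growing balls give the other; see Girshick and Savage (1951) and Kiefer (1957).

## 3 Optimal estimation of nonlinear cointegration

Our assumptions are as follows.

**Assumption A.**

1) Equation (1) holds with $K\ge1$ known.

2) $(x_t,\varepsilon_t)$ is stationary and Gaussian, with zero means and unit variances. Its auto- and cross-covariances tend to zero as the lag grows.

3) For every $n$, the covariance matrix of $(x_1,\varepsilon_1,\dots,x_n,\varepsilon_n)$ is nonsingular.

**Assumption B.** $P$ is nonconstant and has a real critical point.

Assumption A2 covers all the long memory specifications of AM; as in their paper, the variance of $x_t$ is taken as known. Assumption A3 excludes cases such as $\varepsilon_t=x_t$. It holds if the spectral density matrix is nonsingular on a set of positive measure. We impose no ordering of memory parameters. The next two conditions are needed only for Lemma 4 and Theorem 4.

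**Assumption C.** $\ell_n\omega_n=o(n)$.

**Assumption D.** Critical points with the same critical value are all local minima, all local maxima, or all inflection points.

Assumption C implies $\delta_n=n^{-m}$ for large $n$. By (5) it holds if $1/f_{\varepsilon\cdot x}$ is integrable, and so for invertible bivariate fractional ARMA models with memory parameters in $[0,1/2)$. It also allows $f_{\varepsilon\cdot x}$ to have finitely many zeros of order less than three.

**LEMMA 1.** *Let Assumptions A and B hold.*

*(i) For each $j$ there is $C$ such that, for all distinct $t_1,\dots,t_j$, the density of $(x_{t_i},\varepsilon_{t_i})_{i\le j}$ is at most $C\exp\{-\sum_i(x_i^2+u_i^2)/C\}$.*

*(ii) The point processes $\{(x_t,n(\varepsilon_t-u)):t\le n\}$, $u\in\mathcal Z$, and $\{(x_t,n^m(e_t-c)):t\le n\}$, $c\in\mathcal C$, converge jointly in law to $\Pi_u$ and $N_c$. Two disjoint stretches of $n$ consecutive observations, however placed, give independent limits.*

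**LEMMA 2.** *Under Assumptions A and B, for all $n$, $b$ and $\beta$, the total variation distance satisfies*

$$
d_{TV}(Q_b,Q_\beta)\le C\big(|b-\beta|/\delta_n\big)^{1/m},
$$

*where $C$ depends only on $P$, $K$ and $\rho$.*

**Proof.** See Appendix.

Our first result is the lower bound. We write $\iota_k$ for the $k$-th unit vector.

**Theorem 1.** *Let Assumptions A and B hold. For all $n$, $\beta$, $k\le K$ and $a>0$, and every estimator $T$ of the $k$-th coefficient,*

$$
\max_{b\in\{\beta,\ \beta+2a\delta_n\iota_k\}}Q_b\big(|T-b_k|\ge a\delta_n\big)\ge\frac12-Ca^{1/m}.
$$

*The estimator may depend on $P$, on the covariances and on the other coefficients.*

**Proof.** The events $\{|T-b_k|<a\delta_n\}$ for the two values of $b$ are disjoint. The two probabilities therefore add up to at least one minus the total variation distance, and Lemma 2 applies. $\square$

We now construct an estimator. Let $L=(K+1)^2+1$. For $f\in\mathcal P$, let $W_n(f)$ be the $L$-th smallest of the numbers $|y_t-f(x_t)|$ with $|x_t|\le1$. Let $\hat f$ minimize $W_n$, and let $\hat\beta$ consist of the coefficients of $H_1,\dots,H_K$ in $\hat f$, the constant being discarded. Thus $\hat f$ is the centre of the thinnest band containing $L$ observations.

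This is the least quantile fit of Rousseeuw (1984), with a fixed number of points in place of a fixed fraction. As in Stromberg (1993), it is one of finitely many Chebyshev fits. We break ties by the time indices, and use least squares if fewer than $L$ points are available, so that $\hat\beta$ is equivariant. Write $g=\beta'H$.

**LEMMA 3.** *Under Assumptions A and B, for $0<\delta\le1$ and $R\ge2$,*

$$
\begin{aligned}
&\mathbb P\Big\{W_n(g+h)\le\delta\ \text{ for some }h\in\mathcal P\text{ with }\min_{c\in\mathcal C}\|h-c\|>R\delta\Big\}\\
&\qquad\le C(n\delta^{1/m})^LR^{-1/(K+1)}+C(n\delta^{1/(m-1)})^L .
\end{aligned}
$$

**Proof.** See Appendix.

Let $W(c,h)$ be the $L$-th smallest of the numbers $|z-h(x)|$ over the points $(x,z)\in N_c$ with $|x|\le1$.

**Theorem 2.** *Under Assumptions A and B, $W$ has almost surely a unique minimizer $(c^*,h^*)$ in $\mathcal C\times\mathcal P$, with $W(c^*,h^*)>0$. If $V$ is the vector of coefficients of $H_1,\dots,H_K$ in $h^*$, then*

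$$
\big(n^m(\hat\beta-\beta),\ n^mW_n(\hat f)\big)\xrightarrow{d}\big(V,\ W(c^*,h^*)\big).
$$

*The limit law depends only on $P$, $K$ and $\rho$.*

**Proof.** Put $\overline W_n(c,h)=n^mW_n(g+c+n^{-m}h)$. Each cloud is locally finite and has infinitely many points in the strip $|x|\le1$. By Lemma 1, the finite-dimensional laws of $\overline W_n$ converge to those of $W$. These functions are 1-Lipschitz in $h$, so the convergence holds in the topology of locally uniform convergence.

In particular $n^mW_n(\hat f)\le\overline W_n(c,0)=O_p(1)$. Apply Lemma 3 with $\delta=An^{-m}$, taking first $A$ and then $R$ large. We obtain

$$
\hat f=g+\hat c+n^{-m}\hat h,\qquad \hat c\in\mathcal C,\quad \hat h=O_p(1).
$$

Every subsequential limit in law of $(\overline W_n,\hat c,\hat h)$ then consists of $W$ and a minimizer of $W$. It remains to prove uniqueness.

A minimizer is the best uniform fit to $L$ points of one cloud. It is therefore the Chebyshev fit to $K+2$ of them, with error $\min W$. The error of such a subset is the absolute value of a linear form in its ordinates, with all coefficients nonzero. The intensities are absolutely continuous, so almost surely these errors are positive, and distinct for distinct subsets. Hence the subset, and with it the minimizer, is unique. $\square$

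For example, let $y_t=\beta_2H_2(x_t)+H_2(\varepsilon_t)$ with $\rho\neq0$. Under Assumptions A and C the optimal rate is $n^{-2}$, even if the error has longer memory than the regressor.

**Remark.** Theorem 2 also yields confidence sets. The integer $\hat m$ nearest to $-\log W_n(\hat f)/\log n$ equals $m$ with probability tending to one. Following Politis and Romano (1994), compute estimates $\hat\beta_{(j)}$ on the consecutive disjoint blocks of length $\nu$, where $1/\nu+\nu/n\to0$. By Lemma 1(ii) and the proof above, the vectors $\nu^m(\hat\beta_{(j)}-\beta)$ are asymptotically pairwise independent, uniformly over pairs. Also $\nu^m(\hat\beta-\beta)=o_p(1)$. By Chebyshev's inequality, the empirical law of $\nu^{\hat m}(\hat\beta_{(j)}-\hat\beta)$ converges weakly, in probability, to the law of $V$.

The next result shows that the interpolation factor in (2) cannot be removed. For monotone $P$, the order $m$ is odd and $\ell_n=1$.

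**Theorem 3.** *Let Assumptions A and B hold, let $P$ be monotone, and suppose that $\omega_{2N}\le C\omega_N$ for all $N$. For every $\eta>0$ there are $a<\infty$ and estimators $\tilde\beta$, depending on $P$ and the covariances, such that*

$$
\limsup_{n\to\infty}\ \sup_\beta Q_\beta\big(|\tilde\beta-\beta|>a\delta_n\big)\le\eta .
$$

**Proof.** Let $N=\lfloor\theta n\rfloor$, with $\theta<1/8$ to be chosen. Write the interpolation residual defining $\omega_N$ as

$$\sum_{|j|\le N}(\alpha_j\varepsilon_j+\gamma_jx_j),\qquad \alpha_0=1.$$

Let $\Theta$ be the inverse of the conditional covariance matrix of $(\varepsilon_j)_{|j|\le N}$ given $(x_j)_{|j|\le N}$. Then $\alpha_j=\Theta_{0j}/\Theta_{00}$, $\Theta_{00}=\omega_N^2$ and $\Theta_{jj}\le\omega_{2N}^2$. Hence $|\alpha_j|\le\omega_{2N}/\omega_N\le C$, uniformly in $\theta$. Define

$$
\varepsilon_t(b)=P^{-1}(y_t-b'H(x_t)),\qquad D_t(b)=\sum_{|j|\le N}\{\alpha_j\varepsilon_{t+j}(b)+\gamma_jx_{t+j}\}.
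$$

Fix $u\in\mathcal U$ and let

$$
\mathcal T=\{t\in[n/4,3n/4]:\ |x_t|\le1,\ |y_t-\hat\beta'H(x_t)-P(u)|\le Sn^{-m}\}.
$$

We take for $\tilde\beta$ a minimizer of $\max_{t\in\mathcal T}|D_t(b)|$ over $|b-\hat\beta|\le Rn^{-m}$, and $\tilde\beta=\hat\beta$ if $\mathcal T$ is empty. We now exclude four events, none depending on $\beta$, each of probability less than $\eta/4$ for large $n$.

First, by Theorem 2, choose $R$ so that $|\hat\beta-\beta|\le Rn^{-m}$ outside such an event.

Second, fix $K+1$ disjoint closed intervals of positive length in $[-1,1]$. By Lemma 1(ii), we can choose $S$ so that, outside a second event, each of them contains some $x_t$ with $t\in\mathcal T$. Lagrange interpolation then gives $\max_{\mathcal T}|v'H(x_t)|\ge|v|/C$ for all $v$. Moreover, for a constant $S'$,

$$
\mathcal T\subset\mathcal T':=\{t\in[n/4,3n/4]:\ |x_t|\le1,\ n|\varepsilon_t-u|\le S'\}.
$$

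Third, let $b=\beta+n^{-m}v$ with $|v|\le2R$, and put $w_t=\varepsilon_t(b)-\varepsilon_t$. By (4), for every $t$,

$$
n|w_t|\le C|v|\xi_t,\qquad \xi_t:=\chi(x_t)\{nr(\varepsilon_t)\}^{1-m}.
$$

For $t\in\mathcal T'$, (4) also gives $|w_t|\le C/n$. Thus $|P'|\le Cn^{1-m}$ between $\varepsilon_t$ and $\varepsilon_t(b)$, and $n|w_t|\ge|v'H(x_t)|/C$. It follows that $\max_{\mathcal T}n|w_t|\ge2c_1|v|$, where $c_1>0$ does not depend on $\theta$.

Since $m\ge3$, Lemma 1(i) gives, for fixed $c_2>0$ and $j\neq0$,

$$
\mathbb E\big[1\{t\in\mathcal T'\}(1\wedge\xi_{t+j}/c_2)\big]\le Cn^{-2}.
$$

Summing over $t$ and $j$, the probability that $\sum_{0<|j|\le N}\xi_{t+j}>c_2$ for some $t\in\mathcal T'$ is at most $C\theta$. Choose $c_2$ and then $\theta$ small. Outside a third event, simultaneously for $|v|\le2R$,

$$
n\max_{t\in\mathcal T}|D_t(b)-D_t(\beta)|\ge c_1|v|. \tag{8}
$$

Fourth, $D_t(\beta)$ has variance $\omega_N^{-2}$, covariance zero with $x_t$, and covariance $\omega_N^{-2}$ with $\varepsilon_t$. So $\mathbb E(|D_t(\beta)|\mid x_t,\varepsilon_t)\le C/\omega_N$ on $\{t\in\mathcal T'\}$, and

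$$
\mathbb E\sum_{t\in\mathcal T'}|D_t(\beta)|\le C/\omega_N\le C/\omega_n ,
$$

where the doubling condition was used a number of times depending only on $\theta$. Outside a fourth event, $\max_{\mathcal T}|D_t(\beta)|\le C/\omega_n$.

The true value $\beta$ lies in the ball over which we minimize. Hence (8) gives $n^m|\tilde\beta-\beta|\le Cn/\omega_n$. We also have $n^m|\tilde\beta-\beta|\le2R$, which completes the proof. $\square$

**Example.** Let $P(u)=u^3$, and let $x_t$ be fractional noise. Let $\varepsilon_t$ be independent of it, with

$$
f_{\varepsilon\varepsilon}(\lambda)\propto|1-e^{i\lambda}|^{-2d}\,|1+e^{i\lambda}|^{\alpha},\qquad 0<d<1/2,\quad\alpha>1.
$$

By (5), $\omega_N^2\le CN^{\alpha-1}$. Conversely, take a smooth function $k$ with support in $(-1,1)$ and $k(0)=1$. Summation by parts gives

$$\Big|\sum_jk(j/N)e^{ij\lambda}\Big|\le C_qN(1+N|\lambda|)^{-q},\qquad |\lambda|\le\pi,$$

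for every $q$. Hence $\sum_j(-1)^jk(j/N)\varepsilon_j$ has variance $O(N^{1-\alpha})$, and $\omega_N^2\ge N^{\alpha-1}/C$. By Theorems 1 and 3, the exact rate for known $P$ and covariances is

$$
n^{-3}\quad\text{if }\alpha\le3,\qquad\qquad n^{-(\alpha+3)/2}\quad\text{if }\alpha>3.
$$

These models all have the same memory parameters.

Finally, we determine the constant in the lower bound. Let $\varphi(z)=|z|^{1/m-1}$ if $m$ is odd, and $\varphi(z)=z^{1/m-1}1\{z>0\}$ if $m$ is even. Define

$$
Z(v)=\prod_{c\in\mathcal C}\ \prod_{(x,z)\in N_c}\varphi\Big(1-\frac{v'H(x)}{z}\Big).
$$

Since $m\ge2$, the sum of $\chi(x)/|z|$ over the clouds is almost surely finite. Thus the product converges, and $Z(v)\to1$ as $v\to0$.

**LEMMA 4.** *Under Assumptions A–D, the finite-dimensional laws of $Z_n$ under $Q_\beta$ converge to those of $Z$.*

**Proof.** See Appendix.

**Theorem 4.** *Let Assumptions A–D hold, with $P$ and the covariances known. Then $0<\int Z<\infty$ almost surely and, for every bounded Borel loss $\mathcal L\ge0$,*

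$$
\lim_{n\to\infty}\inf_T\sup_\beta\mathbb E\mathcal L(n^m(T-\beta))=\mathbb E\,\Phi\Big(Z\Big/\!\int Z\Big).
$$

*The limit depends only on $\mathcal L$, $P$, $K$ and $\rho$. In particular, it is the same as for independent pairs $(x_t,\varepsilon_t)$ with the same marginal law.*

**Proof.** We have $\mathbb EZ_n(v)\le1$. By Lemma 2, for large $n$,

$$
\mathbb E|Z_n(v)-Z_n(v')|\le C|v-v'|^{1/m}.
$$

By Lemma 4 and Fatou's lemma, $Z$ obeys the same bounds. On any ball $B_R$, therefore, $Z_n$ and $Z$ are approximated in expected $L^1$ norm by step functions on a fine grid, uniformly in large $n$. Lemma 4 now gives $Z_n\to Z$ in law in $L^1(B_R)$. Also $\int_{B_R}Z>0$, because $Z(v)\to1$ at the origin.

Apply (6) to $\hat\beta$ and the loss $1\{|z|>R/2\}$. We obtain

$$
\limsup_n\mathbb E\int_{|v|>R}\pi_n(v)\,dv\le2\limsup_n\mathbb P\big(n^m|\hat\beta-\beta|>R/2\big)=:\eta(R),
$$

and $\eta(R)\to0$ by Theorem 2. Consequently $\mathbb E[\int_{B_R}Z/\int_{B_{R'}}Z]\ge1-\eta(R)$ for all $R'>R$. Letting $R'$ and then $R$ tend to infinity shows that $\int Z<\infty$ almost surely. It follows that $\pi_n\to Z/\int Z$ in law in $L^1(\mathbb R^K)$. The functional $\Phi$ is bounded and Lipschitz on probability densities, so the result follows from (7). Independent pairs satisfy Assumptions A and C, which gives the last assertion. $\square$

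## 4 Comments and conclusions

Some condition like Assumption B is necessary for fast rates. Suppose that $P'$ has no real zero and that $f_{\varepsilon\cdot x}$ is bounded away from zero. On $t\le n$ we may then write $\varepsilon_t=\mu_t+\sigma\eta_t$, with $\sigma>0$ fixed and $\eta_t$ independent standard normal variables, independent of $(x,\mu)$. If $\mu$ is revealed, the errors are conditionally independent, each with Fisher information for location

$$
\mathbb E\Big[\Big(\frac{\eta_t}{\sigma P'(\varepsilon_t)}+\frac{P''(\varepsilon_t)}{P'(\varepsilon_t)^2}\Big)^2\ \Big|\ \mu_t\Big]\le C.
$$

The usual Hellinger bound gives $d_{TV}(Q_b,Q_\beta)\le C\sqrt n\,|b-\beta|$. For such spectra, then, the optimal rate is either $n^{-m}$ with $m\ge2$, or no faster than $n^{-1/2}$. We have not determined the exact rate in the second case, which includes Gaussian errors.

Two further questions are left open. If $P$ is not monotone and $\ell_n\omega_n/n$ is unbounded, we show only that the rate lies between $\delta_n$ and $n^{-m}$. The proof of Theorem 3 does not apply, because $\varepsilon_t$ cannot be recovered from $e_t$. Also, the constant in Theorem 4 refers to known $P$, and we do not claim that $\hat\beta$ attains it. When $P$ is unknown, its critical values act as additional intercepts.

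Our upper bounds rely on the error being a function of a single Gaussian variable, as it is in AM. Adding independent measurement noise with a bounded density would remove the pole, although Theorem 1 would remain a valid lower bound. A spectral regression is far less sensitive to such a change. The comparison with AM therefore concerns the information contained in model (1), and does not show that $\hat\beta$ is preferable when that model holds only approximately.

## Appendix

**Proof of Lemma 1.** (i) The covariance matrix of the $2j$ variables has largest eigenvalue at most $2j$. Suppose that its smallest eigenvalue tends to zero along some sequence of $j$-tuples. Pass to a subsequence on which each gap between successive times is constant or diverges. By Assumption A2 the matrices converge to a block diagonal matrix, and by Assumption A3 its blocks are nonsingular. This is a contradiction, so the eigenvalues are bounded away from zero and infinity, which proves (i).

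(ii) Let $B$ be a finite union of bounded rectangles in $\mathcal Z\times\mathbb R^2$. For large $n$, each $t$ contributes at most one point $(u,x_t,n(\varepsilon_t-u))$ to $B$. The $j$-th factorial moment of the number of points in $B$ is thus

$$
n^{-j}\sum_{t_1,\dots,t_j\ \text{distinct}}\ \int_{B^j}p_{t_1\dots t_j}\big((x_i,u_i+s_i/n)_{i\le j}\big),
$$

where $p_{t_1\dots t_j}$ is the joint density and the measure on $\mathcal Z$ is counting measure. By (i), the tuples with some gap below $G$ contribute $O(G/n)$. For the other tuples, the density tends to the product of the marginals as $G\to\infty$, uniformly on compact sets.

The moment therefore converges to $(\int_Bp)^j$. So the count is asymptotically Poisson and its mean converges. Convergence of means and void probabilities on such sets implies convergence to the Poisson process, by Kallenberg's criterion (Leadbetter, Lindgren and Rootzén, 1983, Appendix). For two disjoint stretches, the same computation applies on two copies of $\mathcal Z\times\mathbb R^2$.

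If $n^m|e_t-c|\le S$, then $\varepsilon_t$ is within $Cn^{-m/m(u)}$ of a real root $u$ of $P-c$. The probability that this happens for some $t\le n$ at a root with $m(u)<m$ tends to zero. At the other roots, $n^m\{P(u+s/n)-c\}\to a_us^m$ locally uniformly in $s$. This gives the convergence to the clouds. $\square$

**Proof of Lemma 2.** Call the maximal intervals of monotonicity of $P$ its *branches*. Enlarge the experiment by revealing the branch containing each $\varepsilon_t$; this can only increase the total variation distance.

Let $\Delta_t=(b-\beta)'H(x_t)$. Let $\varepsilon_t+w_t$ solve $P(u)=e_t-\Delta_t$ on the branch of $\varepsilon_t$, and put $J_t=P'(\varepsilon_t)/P'(\varepsilon_t+w_t)$. Given $x_1,\dots,x_n$, the vector $\varepsilon$ is $N(\mu,\Sigma)$; write $\zeta=\Sigma^{-1}(\varepsilon-\mu)$. In the enlarged experiment, the likelihood ratio of $b$ against $\beta$ is

$$
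Z^*=\exp\Big(-w'\zeta-\frac12w'\Sigma^{-1}w\Big)\prod_{t=1}^nJ_t, \tag{9}
$$

and $Z^*=0$ if some $w_t$ does not exist.

The diagonal entries of $\Sigma^{-1}$ are reciprocals of interpolation variances within the sample. All its entries are therefore at most $\omega_n^2$ in absolute value. Hence the exponent in (9) is at most $D+D^2/2$ in absolute value, where

$$
D=\sum_t|w_t|(\omega_n+|\zeta_t|).
$$

The variable $\zeta_t$ has variance at most $\omega_n^2$, covariance zero with $x_t$, and covariance one with $\varepsilon_t$. Thus

$$
\mathbb E(|\zeta_t|\mid x_t,\varepsilon_t)\le\omega_n+C|\varepsilon_t-\rho x_t|. \tag{10}
$$

Let $C_0$ be a large constant, and let $0<\kappa\le1$ satisfy $\kappa^m\ge C_0|b-\beta|$. Call $t$ *far* if $r(\varepsilon_t)\ge\kappa\chi(x_t)$, and *near* otherwise. For far $t$ we have $|\Delta_t|\le(C/C_0)r(\varepsilon_t)^m$. Apply (3) on the interval of radius $r(\varepsilon_t)/2$ about $\varepsilon_t$. It shows that $w_t$ exists and that

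$$
|w_t|\le C|\Delta_t|r(\varepsilon_t)^{1-m},\qquad|\log J_t|\le C|\Delta_t|r(\varepsilon_t)^{-m}.
$$

The conditional density of $\varepsilon_t$ given $x_t$ is bounded and integrable, uniformly in $x_t$, and remains so after multiplication by $|\varepsilon_t-\rho x_t|$. Integrating first over $\varepsilon_t$ and using (10), we find

$$
\mathbb E\,\#\{t\text{ near}\}\le Cn\kappa, \tag{11}
$$

$$
\mathbb E\sum_{t\text{ far}}|\Delta_t|r(\varepsilon_t)^{-m}\le Cn|b-\beta|\kappa^{1-m}, \tag{12}
$$

$$
\mathbb E\sum_{t\text{ far}}|w_t|(\omega_n+|\zeta_t|)\le Cn\omega_n|b-\beta|\,\psi(\kappa). \tag{13}
$$

Here $\psi(\kappa)=\kappa^{2-m}$ if $m\ge3$, and $\psi(\kappa)=1+\log(1/\kappa)$ if $m=2$.

The total variation distance in the enlarged experiment is $\mathbb E(1-Z^*)_+$. When all indices are far,

$$(1-Z^*)_+\le1\wedge|\log Z^*|\le2D+\sum_t|\log J_t|.$$

So the distance is at most a constant times the sum of the right-hand sides of (11)–(13).

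Put $\eta=(C_0|b-\beta|/\delta_n)^{1/m}$. We may assume $0<\eta\le1$, and take $\kappa=\eta/n$. Then (11) and (12) are at most $C\eta$. Since $\delta_n\le n^{1-m}/(\ell_n\omega_n)$, the bound (13) is at most $C\eta^2$ if $m\ge3$, and at most $C\eta^2\{1+\log(1/\eta)\}\le C\eta$ if $m=2$. $\square$

**Proof of Lemma 3.** For $h\in\mathcal P$ let

$$
q(h)=\int_{-1}^1\int_{\mathbb R}1\{|P(u)-h(x)|\le2\delta\}\,e^{-u^2/C}\,du\,dx,
$$

with the constant of Lemma 1(i) for $j=L$. A union bound over $L$-tuples gives

$$
\mathbb P\{W_n(g+h)\le2\delta\}\le C\{nq(h)\}^L. \tag{14}
$$

The image of the measure $e^{-u^2/C}du$ under $P$ has density at most $C\sum_{u_0}|z-P(u_0)|^{1/m(u_0)-1}$, where $u_0$ runs over the critical points. Near a critical point this follows from Taylor's formula; elsewhere $1/|P'|$ is bounded and the Gaussian factor decays faster than any power. Since $m(u_0)\ge2$, the inner integral in $q(h)$ is at most

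$$
C\sum_{u_0}\delta^{1/m(u_0)}\big(1+|h(x)-P(u_0)|/\delta\big)^{-1/2}.
$$

Put $\tau=1/(K+1)\le1/2$. For a nonzero $h=a\prod_i(x-z_i)\in\mathcal P$ we have $\|h\|\le|a|\prod_i(1+|z_i|)$. As $K\tau<1$, Hölder's inequality gives

$$
\int_{-1}^1|h(x)|^{-\tau}dx\le C|a|^{-\tau}\prod_i(1+|z_i|)^{-\tau}\le C\|h\|^{-\tau}.
$$

It follows that

$$
q(h)\le C\sum_{u_0}\delta^{1/m(u_0)}\big(1+\|h-P(u_0)\|/\delta\big)^{-\tau}. \tag{15}
$$

Let $F=\{h:\min_{c\in\mathcal C}\|h-c\|>(R-1)\delta\}$. The function $W_n$ is 1-Lipschitz. On the event in the lemma, the set of $h\in F$ with $W_n(g+h)\le2\delta$ therefore contains a ball of radius $\delta$. Its Lebesgue measure in the $(K+1)$-dimensional space $\mathcal P$ is at least $\delta^{K+1}/C$. By Markov's inequality and (14), the probability of the event is at most

$$
C\delta^{-K-1}\int_F\{nq(h)\}^L\,dh.
$$

Insert (15), and note that $L\tau=K+1+\tau$. A critical point of order $m$ contributes at most $C(n\delta^{1/m})^LR^{-\tau}$. One of lower order contributes at most $C(n\delta^{1/(m-1)})^L$. $\square$

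**Proof of Lemma 4.** We use the notation of the proof of Lemma 2, with $b=\beta+n^{-m}v$, and write $Z_n^*(v)$ for (9). We compare both likelihood ratios with

$$
Y_n(v)=\prod_{c\in\mathcal C}\prod_{t=1}^n\varphi\Big(1-\frac{\Delta_t}{e_t-c}\Big),
$$

which, for given $\beta$, is a function of the original observations. The argument applies simultaneously to finitely many values of $v$.

*Part I: the enlarged experiment.* Take $\kappa=S/n$, with $S$ large and fixed. By (3) and (12), the far indices contribute to $\sum|\log J_t|$, and to the logarithm of $Y_n$, terms of expected absolute size $O(S^{1-m})$. By (13) and Assumption C, their contribution to $D$ tends to zero in probability.

With probability tending to one, the near indices are those with $n|\varepsilon_t-u|<S\chi(x_t)$ for some $u\in\mathcal Z$. The expected number of them with $|x_t|>X$ is at most $CS\,\mathbb E[\chi(x_0)1\{|x_0|>X\}]$, which is small for large $X$. By Lemma 1, the corresponding points converge in law to the finitely many points of the processes $\Pi_u$ in the region $|s|<S\chi(x)$. Almost surely, none of these has $s=0$ or $a_us^m=v'H(x)$.

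For a near index write $\varepsilon_t=u+s/n$ and $\varepsilon_t+w_t=u+s'/n$. The equation defining $w_t$ becomes

$$
a_u(s')^{m(u)}=a_us^{m(u)}-n^{m(u)-m}v'H(x_t)+o_p(1).
$$

If $m(u)<m$, then with probability tending to one $w_t$ exists, and $s'/s\to1$ and $J_t\to1$. The corresponding factors of $Y_n$ also tend to one.

If $m(u)=m$, put $z=1-v'H(x_t)/(a_us^m)$. With probability tending to one, $w_t$ exists precisely when $m$ is odd or $z>0$. In that case

$$J_t=|s/s'|^{m-1}\{1+o_p(1)\}=\varphi(z)\{1+o_p(1)\}.$$

This agrees with the factor of $Y_n$ with $c=P(u)$, and the factors with other values of $c$ tend to one.

In all cases $w_t=O_p(1/n)$ when it exists. By (10), $\mathbb E\sum_{t\text{ near}}(\omega_n+|\zeta_t|)\le CS\omega_n$. The near indices thus contribute $O_p(\omega_n/n)=o_p(1)$ to $D$.

Letting $n\to\infty$ and then $S\to\infty$, we conclude that $Y_n\to Z$ in finite-dimensional law and that

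$$
Z_n^*(v)=Y_n(v)\exp\{o_p(1)\} \tag{16}
$$

with probability tending to one. The same argument shows that $\prod_c\prod_t|1-\Delta_t/(e_t-c)|^{1/m-1}$ has a limit in law in $(0,\infty)$. This product equals $Y_n(v)$ whenever the latter is positive.

*Part II: the original experiment.* A change of measure and translation invariance give

$$
\mathbb E\big[Z_n^*(v)1\{Z_n^*(v)>A\}\big]=\mathbb P\big(0<Z_n^*(-v)<1/A\big).
$$

By Part I, the upper limit in $n$ of the right-hand side tends to zero as $A\to\infty$. From (16) and the tightness of $Y_n(v)$, we have $\mathbb E|Z_n^*(v)\wedge A-Y_n(v)\wedge A|\to0$ for each $A$. Conditioning on the original observations and letting $A\to\infty$ yields

$$
\mathbb E\big(Z_n^*(v)\mid x,y\big)-Y_n(v)\xrightarrow{p}0. \tag{17}
$$

The density of the original observations is the sum of the enlarged densities over all assignments of branches. Hence $Z_n(v)=\mathbb E(Z_n^*(v)\mid x,y)$, unless for some $t$ the image of some branch contains $e_t-\Delta_t$ but not $e_t$.

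In the exceptional case an endpoint $c$ of that image lies between these two numbers. Suppose that it is the lower endpoint, the other case being symmetric. Then $c$ is a local minimum value, $e_t\le c$ and $|e_t-c|\le|\Delta_t|$. By (3), $t$ is not far. By Part I, with probability tending to one, $\varepsilon_t$ is then within $O_p(1/n)$ of a point $u\in\mathcal U$ with $P(u)=c$. By Assumption D, $u$ is a local minimum, so that $e_t>c$, a contradiction.

The exceptional event therefore has probability tending to zero, and (17) completes the proof. $\square$
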